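# How Much Do Effective Edges Cost? A Hub Index Determines Generalization in Sparse Graph Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of effective aggregation edges has been proposed as a measure of the structural complexity of a graph neural network. We ask how many labels these edges cost when the network itself chooses them. We study depth-$L$ graph transformers with $\alpha$-entmax attention, $1<\alpha\le2$, bounded weights, fixed width, and at most $\eta_\ell$ nonzero attention weights in layer $\ell$. We determine their worst-case sample complexity on every graph, up to logarithmic factors. It is the smaller of the feature dimension and a *hub index*, which generalizes the $h$-index of the degree sequence. The lower bound applies to every learning algorithm. Consequently, the generalization gap with $m$ labels is at most $(\eta_1\cdots\eta_L)^{\omega}/\sqrt m$ up to logarithms, where $\omega=(\alpha-1)/(1+2L(\alpha-1))$, and this exponent is optimal. The effect persists under uniform sampling of labels: 1.5-entmax can need order $n^{1-1/L}$ labels on a forest with $n$ nodes. The analysis also yields an entropy regularizer with a risk guarantee.

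## 1. Introduction

Graph neural networks (GNNs) make predictions by passing messages along edges, and attention lets them decide which edges to use. Wang et al. (2026) argue that this use of structure is itself a source of overfitting. They measure it by the number $\eta_\ell$ of effective edges in each layer, and state a generalization bound of order $\sqrt{\eta_1\eta_2/m}$ for two attention layers and $m$ labels.

This suggests a question about the hypothesis class that their measure defines. **If a network may choose any $\eta_\ell$ edges in layer $\ell$, how many labels does it need on a given graph?**

For softmax attention, effective edges have to be defined by a threshold. The analysis of Edelman et al. (2022) already shows that, with bounded weights, neighborhood size matters at most logarithmically. The question has real content for sparsemax and $\alpha$-entmax (Martins and Astudillo, 2016; Peters et al., 2019). These maps produce exact zeros, so the effective edges are precisely the edges that carry messages.

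We answer the question for these models. Let $\Delta_s$ be the $s$-th largest neighborhood size, and let $K$ be the largest $s$ such that
$$
\prod_{\ell=1}^L\min\{\Delta_s,\eta_\ell/s\}^{2(\alpha-1)}\ge s .
$$
With $d$-dimensional features, both the worst-case generalization gap and the minimax excess risk equal $\min\{1,\sqrt{\min\{d,K\}/m}\}$, up to logarithmic factors.

Our contributions are the following.

1. We show that a node with $k$ effective edges can amplify a signal by order $k^{\alpha-1}$ per layer, and by no more. On any graph, this lets high-degree nodes fit arbitrary labels using bounded weights (Theorem 1).
2. We prove the characterization above and deduce the optimal exponent of the edge counts (Theorems 2 and 3, Corollary 1).
3. We find the optimal exponent for uniformly sampled labels when $L\ge2$ and the average effective degree is bounded (Theorem 4). We also give two provable ways to control structural complexity (Corollary 2).

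Section 2 gives the setting and earlier work. Section 3 constructs networks that overfit. Section 4 proves the generalization bounds, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Notation

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes. The neighborhood $\mathcal N(v)$ includes $v$, and $\Delta_1\ge\dots\ge\Delta_n$ are the sorted sizes $|\mathcal N(v)|$. The features $X=(x_v)_{v\in V}$ lie in the Euclidean unit ball of $\mathbb R^d$. An unmarked norm is Euclidean for vectors and spectral for matrices.

The learner sees $G$, $X$, and $m$ independent pairs $(v,y)$ drawn from a distribution $P$ on $V\times\{\pm1\}$. A predictor $f:V\to[-1,1]$ has loss $(1-yf(v))/2$, population risk $\epsilon(f)$ and empirical risk $\hat\epsilon(f)$.

### 2.2 Sparse Graph Attention Networks

Put $q=\alpha-1\in(0,1]$. The entmax transformation is
$$
\operatorname{entmax}(z)_u=[q(z_u-\lambda)]_+^{1/q},
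$$
where $\lambda$ is the unique number for which the entries sum to one. Sparsemax is the case $q=1$, and softmax is the limit $q\to0$. Shifting all scores, or deleting entries of weight zero, leaves the remaining weights unchanged. Since no weight exceeds one,
$$
z_u\le\max_{u'}z_{u'}-1/q\quad\Longrightarrow\quad\operatorname{entmax}(z)_u=0. \tag{1}
$$

A network of width $p$ starts from $h_v^{(0)}=W_0x_v\in\mathbb R^p$. For $\ell=1,\dots,L$ it computes
$$
\begin{aligned}
z_{vu}^{(\ell)}&=\langle h_v^{(\ell-1)},Q_\ell h_u^{(\ell-1)}\rangle+b_\ell\mathbf 1\{u=v\},\qquad u\in\mathcal N(v),\\
a_v^{(\ell)}&=\operatorname{entmax}(z_v^{(\ell)}),\\
\tilde h_v^{(\ell)}&=h_v^{(\ell-1)}+M_\ell\sum_{u\in\mathcal N(v)}a_{vu}^{(\ell)}h_u^{(\ell-1)},\\
h_v^{(\ell)}&=\tilde h_v^{(\ell)}+W_\ell'\operatorname{ReLU}(W_\ell\tilde h_v^{(\ell)}).
\end{aligned}
$$
All matrices other than $W_0$ are $p\times p$. The output $f_\theta(v)$ is $\langle w,h_v^{(L)}\rangle$ clipped to $[-1,1]$.

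Let $\Theta$ be the set of parameters $\theta$ in which every matrix, vector and scalar has norm at most $R$. For budgets $\eta=(\eta_1,\dots,\eta_L)$, define
$$
\Theta_\eta=\Big\{\theta\in\Theta:\ \sum_v\|a_v^{(\ell)}\|_0\le\eta_\ell\ \text{ for all }\ell\Big\}.
$$
Every layer has between $n$ and $n+2|E|$ effective edges, and their locations may vary with $\theta$.

**Assumption 1.** Throughout, $p,d\ge3L+2$, $R\ge4\sqrt L/q$, and $\eta_\ell\ge2n$ for all $\ell$.

The positive constants $c,C$ depend only on $\alpha,L,p,R$ and may change between occurrences. We study
$$
\mathrm{Gap}=\sup_{X,P}\ \mathbb E\sup_{\theta\in\Theta_\eta}|\epsilon(f_\theta)-\hat\epsilon(f_\theta)|,
\qquad
\mathrm{Exc}=\sup_X\inf_{\hat f}\sup_P\ \mathbb E\Big[\epsilon(\hat f)-\inf_{\theta\in\Theta_\eta}\epsilon(f_\theta)\Big].
$$
The graph is fixed in both definitions. The rule $\hat f$ may output any function $V\to[-1,1]$. Empirical risk minimization gives $\mathrm{Exc}\le2\,\mathrm{Gap}$. A superscript "unif" restricts $P$ to have a uniform node marginal.

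### 2.3 Generalization Theory for Graph Networks and Attention

Garg et al. (2020) and Liao et al. (2021) bound the generalization gap of message-passing networks through the maximum degree. Ju et al. (2023) use the spectral norm of a fixed diffusion matrix. These are bounds for prescribed aggregation weights.

For softmax attention, Edelman et al. (2022) obtain norm-based bounds logarithmic in sequence length. Trauger and Tewari (2024) remove the length dependence under different norm constraints. For hard attention with unrestricted weights, Yang et al. (2026) nearly determine the VC dimension in terms of the parameter count. Sparse graph attention has been studied experimentally, for example by da Costa and Modenesi (2026).

The closest works relate capacity to sparsity. The Rademacher calculation of Wang et al. (2026) treats the attention coefficients as fixed when averaging over the random signs, so it does not account for learning them. Fan and Tan (2026) bound the complexity of sparse aggregation with input-independent weights, and note that input-dependent attention needs a separate analysis. We allow both the weights and their supports to be learned and input-dependent, and we prove lower bounds on each graph.

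We use two published tools.

**Lemma 1** (Zhang, 2002, Theorem 4). *For $x_1,\dots,x_n$ in the unit ball and $\nu>0$, the set $\{(\langle w,x_i\rangle)_{i\le n}:\|w\|\le R\}$ has an $\ell_\infty$ cover of radius $\nu$ whose size $N$ satisfies*
$$
\log_2N\le36(R/\nu)^2\log_2\big(2\lceil4R/\nu+2\rceil n+1\big).
$$

A bracket of size $\rho$ is the set of functions lying between two given functions at $L_2(P)$ distance at most $\rho$.

**Lemma 2** (van der Vaart and Wellner, 1996, Theorem 2.14.2). *If the loss functions of a class $\mathcal F$ take values in $[0,1]$ and are covered by $N(\rho)$ brackets of size $\rho$, then*
$$
\mathbb E\sup_{f\in\mathcal F}|\epsilon(f)-\hat\epsilon(f)|\le\frac C{\sqrt m}\int_0^1\sqrt{1+\log N(\rho)}\,d\rho .
$$

A grid on $[-1,1]^V$ shows that we may always take
$$
\log N(\rho)\le n\log(3/\rho). \tag{2}
$$

## 3. Overfitting Caused by Effective Edges

We first determine the sensitivity of one node to its scores. We then use this sensitivity to fit arbitrary labels.

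### 3.1 Effective Degree as a Measure of Sensitivity

**Definition 1** (Effective degree). For a probability vector $a$, let
$$
k(a)=\Big(\sum_{u:\,a_u>0}a_u^{1-q}\Big)^{1/q},
$$
and write $k_v^{(\ell)}(\theta)=k(a_v^{(\ell)})$.

By concavity, $1\le k(a)\le\|a\|_0$. The second inequality is an equality for sparsemax. The number $\log k(a)$ is the Rényi entropy of $a$ of order $2-\alpha$.

**Lemma 3.** *If $a=\operatorname{entmax}(z)$ and $a'=\operatorname{entmax}(z')$, then $\|a-a'\|_1\le4k(a)^q\|z-z'\|_\infty$.*

*Proof.* Let $t=\|z-z'\|_\infty$. By monotonicity, the two normalizing thresholds differ by at most $t$. Hence $|a_u^q-(a_u')^q|\le2qt$. If $a_u>0$, convexity of $x\mapsto x^{1/q}$ gives $a_u-a_u'\le2t\,a_u^{1-q}$. If $a_u=0$, then $a_u-a_u'\le0$. Now sum, using $\|a-a'\|_1=2\sum_u(a_u-a_u')_+$. ∎

**Lemma 4.** *Give $n_+$ entries the score $x$ and $n_-$ entries the score $-x$, where $n_\pm\ge k\ge1$. Let $g(x)$ be the entmax mass of the first group minus that of the second. There is an offset $o$ with $|o|\le1/(2q)$ such that, for every $r\ne0$,*
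$$
\operatorname{sign}(r)\,g(o+r)\ge\min\{1,qk^q|r|\}.
$$

*Proof.* For $t\in[-1,1]$, define the continuous increasing function
$$
\psi(t)=\frac1{2q}\left[\Big(\frac{1+t}{2n_+}\Big)^q-\Big(\frac{1-t}{2n_-}\Big)^q\right].
$$
At $x=\psi(t)$, the threshold $\lambda=x-q^{-1}((1+t)/(2n_+))^q$ gives the weights $(1\pm t)/(2n_\pm)$. Thus $g(\psi(t))=t$. For $x\ge\psi(1)$, the threshold $\lambda=x-q^{-1}n_+^{-q}$ gives $g(x)=1$.

Take $o=\psi(0)$ and let $r>0$. Either $g(o+r)=1$, or $o+r=\psi(t)$ for some $t\in(0,1)$. In the second case, the inequalities $(1+t)^q-1\le t$ and $1-(1-t)^q\le t$ give
$$
r=\psi(t)-\psi(0)\le t/(qk^q).
$$
The case $r<0$ is symmetric. ∎

**Remark 1.** Lemma 3 is a global form of what the entmax Jacobian of Peters et al. (2019) gives locally. It involves the effective degree at only one of the two points, which matters because $\Theta_\eta$ need not be convex. The score scale $k^{-q}$ also appears in the support analysis of Vasylenko et al. (2025).

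### 3.2 Impact of High-Degree Nodes on Fitting Capacity

A unit vector can store $s$ signs at amplitude $1/\sqrt s$. The next theorem amplifies them to amplitude one, without any assumption on how neighborhoods overlap.

**Theorem 1.** *Let $1\le J\le L$. Let $U$ be a nonempty set of nodes with $\Delta\le|\mathcal N(v)|<2\Delta$, and let $1\le k_\ell\le\Delta$ for $\ell\le J$. There are features and distinct nodes $v_1,\dots,v_s\in U$, with*
$$
s\ge c\min\Big\{|U|,\ d,\ \prod_{\ell\le J}k_\ell^{2q}\Big\},
$$
*such that for every $\sigma\in\{\pm1\}^s$ some choice of $W_0$ and of the first $J$ layers, with all norms at most $R$, has the following properties.*

*(a) The first coordinate of $\sigma_ih_{v_i}^{(J)}$ is at least $1$ for every $i$.*

*(b) Layer $\ell\le J$ has at most $n+sk_\ell/2$ effective edges.*

*(c) Only the first $3J+2$ hidden coordinates are used.*

*Proof.* **Choosing the hubs.** Call layer $\ell\le J$ *active* if $k_\ell\ge512L^2$. Assign at most one type to each node, independently across nodes. For each active $\ell$, the types $(\ell,+)$ and $(\ell,-)$ each have probability $k_\ell/(16L\Delta)$. A node is untyped with probability at least $7/8$.

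Let $v\in U$ and let $\ell$ be active. Then $v$ has between $\Delta/2$ and $2\Delta$ neighbors other than itself. The number $n_{\ell,\pm}(v)$ of those with type $(\ell,\pm)$ is binomial, with mean $\mu\in[k_\ell/(32L),k_\ell/(8L)]$. By Chebyshev's inequality, it differs from $\mu$ by more than $\mu/2$ with probability at most $4/\mu\le1/(4L)$. Therefore, with probability at least $1/4$, the node $v$ is untyped and
$$
k_\ell/(64L)\le n_{\ell,\pm}(v)\le k_\ell/4\qquad\text{for all active }\ell\text{ and both signs}. \tag{3}
$$
Fix an assignment in which at least $|U|/4$ nodes of $U$ have this property. Put
$$
c_0=\frac q{512L^2},\qquad\gamma_\ell=\max\{1,c_0k_\ell^q\},\qquad
s=\min\Big\{\lceil|U|/4\rceil,\ d-3L-1,\ \Big\lfloor\prod_{\ell\le J}\gamma_\ell^2\Big\rfloor\Big\}.
$$
This $s$ has the required size, and $\gamma_\ell=1$ for inactive layers. Choose $s$ of these nodes as $v_1,\dots,v_s$ and call them *hubs*.

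**Features.** Name the first $3J+2$ hidden coordinates $r$, $I$, and $F_\ell,S_\ell,O_\ell$ for $\ell\le J$. Define $\phi_v\in\mathbb R^{3J+1}$, the vector of coordinates other than $r$, as follows.

- A node of type $(\ell,\pm)$ has $F_\ell=1$ and $S_\ell=\pm1$.
- A hub $v$ has $I=1$. For active $\ell$, its coordinate $O_\ell$ is the offset of Lemma 4 for the counts $n_{\ell,\pm}(v)$.
- All remaining entries are zero.

Let $x_{v_i}=(\phi_{v_i},\mathbf e_i)/R$, where $\mathbf e_i$ is the $i$-th basis vector of $\mathbb R^s$. For other nodes let $x_v=(\phi_v,0)/R$. Pad with zeros to dimension $d$. These vectors lie in the unit ball because $2+L/(4q^2)\le R^2$.

The matrix $W_0$ recovers $\phi_v$ and sets $r$ to $R/\sqrt s$ times the inner product of $\sigma$ with the second block. Its nonzero rows are orthogonal and have norm $R$, so $\|W_0\|=R$. Initially $r_{v_i}=\sigma_i/\sqrt s$, and $r_v=0$ at all other nodes.

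**Layers.** Set the feed-forward matrices to zero and take $b_\ell=2+1/q$. In an inactive layer, set $Q_\ell=M_\ell=0$. By (1) each node then attends only to itself, and the states do not change. In an active layer, use
$$
z_{vu}=(2+2/q)I_vF_{\ell,u}+(r_v+O_{\ell,v})S_{\ell,u}+b_\ell\mathbf 1\{u=v\},
\qquad r_v\leftarrow r_v+\sum_ua_{vu}S_{\ell,u}.
$$
Here $\|Q_\ell\|=2+2/q\le R$ and $\|M_\ell\|=1$. Only the coordinate $r$ changes.

A non-hub with $|r_v|\le1$ gives itself a score of at least $1+1/q$, and gives every other node a score of at most $1$. By (1) it attends only to itself. Its coordinate $r$ therefore changes at most once, from $0$ to $\pm1$, in the layer of its own type. By induction, every non-hub has one effective edge in every layer.

A hub gives its neighbors of type $(\ell,\pm)$ the scores $2+2/q\pm(r_v+O_{\ell,v})$. One of these two values is at least $2+2/q$, while all other scores are at most $2+1/q$. By (1), only these two types receive weight. Together with (3), this proves (b).

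By Lemma 4 and (3), the increment of $r_v$ at a hub has the sign of $r_v$ and magnitude at least $\min\{1,c_0k_\ell^q|r_v|\}$. Every layer thus preserves the sign and replaces $|r_v|$ by at least $\min\{1,\gamma_\ell|r_v|\}$. Since all $\gamma_\ell\ge1$, after $J$ layers
$$
\sigma_ir_{v_i}\ge\min\Big\{1,\ s^{-1/2}\prod_{\ell\le J}\gamma_\ell\Big\}=1 .
$$
This proves (a), and (c) holds by construction. ∎

**Remark 2.** The self-loop bias is used only for (b). With $b_\ell=0$, a non-hub may attend to more neighbors. This changes only its own coordinate $r$, which no other node reads in these layers, so (a) still holds.

## 4. Generalization Based on the Hub Index

Theorem 1 succeeds when the number of hubs is at most the square of their total amplification. We now show that this balance governs generalization.

### 4.1 Hub-Driven Structural Complexity

Let $k_{[s]}^{(\ell)}(\theta)$ be the $s$-th largest effective degree in layer $\ell$, with the convention $k_{[n+1]}^{(\ell)}=1$.

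**Definition 2** (Hub index). The hub indices of a network and of a graph with budgets are
$$
K(\theta)=\max\Big\{s\in[n]:\prod_{\ell=1}^Lk_{[s]}^{(\ell)}(\theta)^{2q}\ge s\Big\},
$$
$$
K(G,\eta)=\max\Big\{s\in[n]:\prod_{\ell=1}^L\min\{\Delta_s,\eta_\ell/s\}^{2q}\ge s\Big\}.
$$

Both sets contain $s=1$. For $J\ge1$, put
$$
\omega_J=\frac q{1+2qJ}.
$$
If $\theta\in\Theta_\eta$, then $k_{[s]}^{(\ell)}(\theta)\le\min\{\Delta_s,\eta_\ell/s\}$ for $s\le n$. Hence
$$
K(\theta)\le K(G,\eta)\le(\eta_1\cdots\eta_L)^{2\omega_L}. \tag{4}
$$

For one layer of 1.5-entmax with a budget that does not bind, $K(G,\eta)=\max\{s:\Delta_s\ge s\}$. This is the $h$-index of the graph (Eppstein and Spiro, 2009), with self-loops counted.

### 4.2 Generalization Error Bounds

For two parameters $\theta,\theta'$, write $e_\ell=\max_v\|h_v^{(\ell)}(\theta)-h_v^{(\ell)}(\theta')\|$.

**Lemma 5.** *There is $\Lambda\ge1$, depending only on $L$ and $R$, that bounds the norm of every hidden state and has the following property. If each parameter other than $W_0$ differs by at most $\nu$ in norm between $\theta$ and $\theta'$, then*
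$$
\|h_v^{(\ell)}(\theta)-h_v^{(\ell)}(\theta')\|\le\Lambda\,k_v^{(\ell)}(\theta)^q\max\{e_{\ell-1},\nu\},
$$
$$
|f_\theta(v)-f_{\theta'}(v)|\le\Lambda\max\{\|h_v^{(L)}(\theta)-h_v^{(L)}(\theta')\|,\nu\}.
$$

*Proof.* Attention forms convex combinations, so all states have norm at most $B=R((1+R)(1+R^2))^L$. Put $e=\max\{e_{\ell-1},\nu\}$. The scores in layer $\ell$ differ by at most $(2RB+B^2+1)e$. By Lemma 3, the aggregated vectors at $v$ differ by at most
$$
e+4B(2RB+B^2+1)\,k_v^{(\ell)}(\theta)^q\,e .
$$
The remaining operations, including the readout, are jointly Lipschitz in their inputs and weights, with constants depending only on $R$ and $B$. Since $k_v^{(\ell)}\ge1$, both claims follow. ∎

Iterating Lemma 5 directly would charge the maximum degree in every layer. We avoid this by recording the states of the most sensitive nodes, which costs only a logarithmic amount per node. The argument combines layerwise covering (Bartlett et al., 2017) with the separation of high and low degrees used in graph algorithms (Eppstein and Spiro, 2009).

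**Lemma 6.** *Let $1\le J\le L$, $t\in\{0,\dots,n\}$, $\Gamma\ge1$ and $0<\xi\le1$. The set of $\theta\in\Theta$ satisfying $\prod_{\ell\le J}k_{[t+1]}^{(\ell)}(\theta)^q\le\Gamma$ can be partitioned into $N$ cells, where*
$$
\log N\le C\big(t+\min\{d,\Gamma^2/\xi^2\}\big)\log(n\Gamma/\xi).
$$
*For any two members of a cell, $e_J\le\xi$, and each parameter other than $W_0$ differs by at most $\xi$.*

*Proof.* Set $\nu=\xi/(\Lambda^J\Gamma)$. To *record* a quantity means to give its part in a fixed partition of its range into sets of diameter at most $\nu$. Describe $\theta$ by the following data.

1. Record the array $(W_0x_v)_v$, in the norm $\max_v\|\cdot\|$. Applying Lemma 1 to each of the $p$ rows bounds the logarithm of the number of parts by $C\nu^{-2}\log(n/\nu)$. A volume argument gives the alternative bound $Cd\log(2/\nu)$.
2. Record every other parameter. This contributes $C\log(2/\nu)$.
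3. For each $\ell\le J$, list the set $T_\ell$ of the $t$ nodes of largest effective degree, breaking ties in a fixed order. Record $h_v^{(\ell)}$ for each $v\in T_\ell$. This contributes $Ct\log(n/\nu)$.

The cells are the sets of parameters with equal descriptions, and their number is as claimed.

Take $\theta,\theta'$ in one cell and put $\bar e_\ell=\max\{e_\ell,\nu\}$, so that $\bar e_0=\nu$. In layer $\ell$, the states at nodes of $T_\ell$ differ by at most $\nu$. Every other node has effective degree at most $k_{[t+1]}^{(\ell)}(\theta)$ under $\theta$. Lemma 5 gives
$$
\bar e_\ell\le\Lambda\,k_{[t+1]}^{(\ell)}(\theta)^q\,\bar e_{\ell-1}.
$$
Therefore $\bar e_J\le\Lambda^J\Gamma\nu=\xi$. ∎

For lower bounds we use the standard hypercube argument of Assouad (1983).

**Lemma 7.** *Fix the features and a node distribution $\mathcal D$. Let $U_1,\dots,U_s$ be disjoint sets, each of mass $\mu$. Suppose that for every $\sigma\in\{\pm1\}^s$, some $\theta\in\Theta_\eta$ has $f_\theta=\sigma_i$ on $U_i$ for all $i$. Then every learning rule has expected excess risk at least $\frac{s\mu}{12}\min\{1,\sqrt{s/m}\}$ for some $P$ with node marginal $\mathcal D$.*

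*Proof.* Let $\zeta=\frac13\min\{1,\sqrt{s/m}\}$. Under $P_\sigma$, let $\mathbb E[y\mid v]$ equal $\zeta\sigma_i$ on $U_i$ and zero elsewhere. If $\hat f_i$ is the conditional mean of $\hat f$ on $U_i$, the excess risk is $\frac{\zeta\mu}2\sum_i(1-\sigma_i\hat f_i)$.

Two sample laws that differ in one sign have Kullback–Leibler divergence
$$
m\mu\zeta\log\frac{1+\zeta}{1-\zeta}\le3m\mu\zeta^2\le\frac13,
$$
because $\mu\le1/s$. By Pinsker's inequality their total variation distance is at most $1/2$. For uniformly random $\sigma$, it follows that $\mathbb E[\sigma_i\hat f_i]\le1/2$. The average excess risk is therefore at least $\zeta\mu s/4$. ∎

#### 4.2.1 Generalization under Arbitrary Node Distributions

The first bound depends on a trained network only through its hub index, which one forward pass determines.

**Theorem 2.** *For every $G,X,P$ and $0<\delta<1$, with probability at least $1-\delta$, all $\theta\in\Theta$ satisfy*
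$$
|\epsilon(f_\theta)-\hat\epsilon(f_\theta)|\le C\sqrt{\frac{\min\{d,K(\theta)\}\log^3n}m}+\sqrt{\frac{\log(n/\delta)}{2m}} .
$$

*Proof.* Fix $K\in[n]$, put $D=\min\{d,K\}$, and consider the parameters with $K(\theta)\le K$. Apply Lemma 6 with $J=L$ and $\xi=\rho/\Lambda$, making one of two choices.

- If $K\le d$, take $t=K$ and $\Gamma=\sqrt{K+1}$. Definition 2 gives the hypothesis of the lemma.
- If $K>d$, take $t=0$ and $\Gamma=n^{qL}$.

By Lemma 5, predictors in one cell differ by at most $\rho$ at every node. Their losses therefore lie in one bracket of size $\rho$. In both cases,
$$
\log N(\rho)\le CD\rho^{-2}\log(n/\rho).
$$
In Lemma 2, use this estimate for $\rho\ge1/n$ and use (2) for $\rho<1/n$. The second range contributes at most a constant to the integral. Thus
$$
\mathbb E\sup_{K(\theta)\le K}|\epsilon(f_\theta)-\hat\epsilon(f_\theta)|\le C\sqrt{\frac{D\log^3n}m}. \tag{5}
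$$
Changing one sample changes the supremum by at most $1/m$. McDiarmid's inequality and a union bound over $K\in[n]$ finish the proof. ∎

Our main result shows that this bound has the right order on every graph and for every budget allowed by Assumption 1.

**Theorem 3.** *Let $G$ be any graph, and put $D=\min\{d,K(G,\eta)\}$. For every $m\ge1$,*
$$
c\min\left\{1,\sqrt{\frac D{m\log n}}\right\}\ \le\ \mathrm{Exc}\ \le\ 2\,\mathrm{Gap}\ \le\ C\sqrt{\frac{D\log^3n}m}.
$$

*Proof.* The upper bound follows from (4) and (5).

For the lower bound, let $K=K(G,\eta)$ and $k_\ell=\min\{\Delta_K,\eta_\ell/K\}$. Then $k_\ell\ge1$ and $\prod_\ell k_\ell^{2q}\ge K$. Group the $K$ nodes with the largest neighborhoods according to which interval $[2^j\Delta_K,2^{j+1}\Delta_K)$ contains their neighborhood size. Some group $U$ has at least $K/(1+\log_2n)$ nodes.

Apply Theorem 1 to $U$ with $J=L$. It gives $s$ hubs, where $cD/\log n\le s\le K$. Layer $\ell$ has at most $n+Kk_\ell/2\le\eta_\ell$ effective edges. With $w$ the first basis vector, the networks belong to $\Theta_\eta$ and realize every sign pattern on the hubs. Apply Lemma 7 with $U_i=\{v_i\}$ and $\mathcal D$ uniform on the hubs. ∎

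To see what the edge counts alone determine, we use forests of stars. For $1\le J\le L$, put
$$
t=\lfloor(n/2)^{2J\omega_J}\rfloor,\qquad j=\lfloor n/t\rfloor .
$$
Let $G_J$ consist of $t$ stars with $j$ nodes each, together with $n-tj$ isolated nodes. Since $1\le t\le n/2$ and $t^{1+2qJ}\le(n/2)^{2qJ}$,
$$
j\ge\max\{2,n/(2t)\},\qquad j^{2qJ}\ge t. \tag{6}
$$
On a forest, every layer has fewer than $3n$ effective edges.

**Corollary 1.** *On every graph,*
$$
\mathrm{Gap}\le C(\eta_1\cdots\eta_L)^{\omega_L}\sqrt{\frac{\log^3n}m}.
$$
*The exponent $\omega_L$ cannot be reduced. If $d\ge n$ and all $\eta_\ell=3n$, then on $G_L$,*
$$
\mathrm{Exc}\ge c\min\{1,(\eta_1\cdots\eta_L)^{\omega_L}/\sqrt m\}.
$$

*Proof.* The upper bound follows from Theorem 3 and (4). For the lower bound, apply Theorem 1 to the star centers with $J=L$ and $\Delta=k_\ell=j$. By (6), it gives $s\ge ct\ge cn^{2L\omega_L}$ hubs. Conclude with Lemma 7 as before. ∎

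**Remark 3.** The product of edge counts across layers, proposed by Wang et al. (2026), thus does control learned sparse attention. For two layers, its optimal exponent is $1/6$ for 1.5-entmax and $1/5$ for sparsemax. The exponent in their bound is $1/2$.

#### 4.2.2 Generalization under Uniform Sampling

The lower bounds so far place all labels on hubs. Under uniform sampling, the hubs can spend one layer passing their signs to other nodes. The next theorem shows that this is optimal for linear budgets.

**Theorem 4.** *Let $L\ge2$. On every graph,*
$$
\mathrm{Gap}^{\mathrm{unif}}\le C\Big(\frac{\eta_1\cdots\eta_L}n\Big)^{\omega_{L-1}}\sqrt{\frac{\log n}m}.
$$
*If $d\ge n$ and all $\eta_\ell\ge3n$, then on the forest $G_{L-1}$,*
$$
\mathrm{Exc}^{\mathrm{unif}}\ge c\min\{1,n^{(L-1)\omega_{L-1}}/\sqrt m\}.
$$

*Proof.* **Upper bound.** We may assume $\eta_\ell\le n^2$. Put
$$
\Pi=\eta_1\cdots\eta_{L-1},\qquad\kappa=\eta_L/n,\qquad\beta=\frac1{1+2q(L-1)},\qquad\chi=\max\{1,2q\}.
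$$
Since $L\ge2$, we have $\chi\beta<1$. For $0<\rho\le1$, set
$$
\xi=\rho^\chi\kappa^{-q},\qquad t_0=(\Pi^q/\xi)^{2\beta}=(\Pi\kappa)^{2\omega_{L-1}}\rho^{-2\chi\beta}\ge1 .
$$
We claim that
$$
\log N(C\rho)\le Ct_0\log(n/\rho). \tag{7}
$$
If $t_0\ge n$, this follows from (2). Otherwise take $t=\lceil t_0\rceil$ and $\Gamma=(\Pi/t_0^{L-1})^q$. Then $1\le\Gamma\le n^{2L}$ and $\Gamma^2/\xi^2=t_0$. Every $\theta\in\Theta_\eta$ satisfies $k_{[t+1]}^{(\ell)}(\theta)\le\eta_\ell/t_0$. Lemma 6 with $J=L-1$ therefore partitions $\Theta_\eta$ into at most $\exp(Ct_0\log(n/\rho))$ cells.

Choose a representative $\bar\theta\in\Theta_\eta$ of each cell, and write $\bar k_v=k_v^{(L)}(\bar\theta)$. By Lemma 5, every $\theta$ in that cell satisfies
$$
|f_\theta(v)-f_{\bar\theta}(v)|\le2\Lambda^2\min\{1,\bar k_v^{\,q}\xi\}.
$$
The right side does not depend on $\theta$, so it defines a bracket. The average of $\bar k_v$ is at most $\kappa$, and $2q/\chi\le1$. Jensen's inequality gives
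$$
\frac1n\sum_v\min\{1,\bar k_v^{2q}\xi^2\}\le\frac1n\sum_v(\bar k_v^{2q}\xi^2)^{1/\chi}\le(\kappa^{2q}\xi^2)^{1/\chi}=\rho^2 .
$$
This proves (7). Because $\chi\beta<1$, we have $\int_0^1\rho^{-\chi\beta}\sqrt{\log(n/\rho)}\,d\rho\le C\sqrt{\log n}$. Lemma 2 gives the upper bound.

**Lower bound.** Now let $t$ and $j$ be the parameters of $G_{L-1}$. Apply Theorem 1 to its centers with $J=L-1$ and $\Delta=k_\ell=j$. By (6), we obtain $s\ge ct$ hubs whose first coordinates satisfy $\sigma_ir_{v_i}\ge1$.

In layer $L$, set $Q_L$, $b_L$ and the feed-forward matrices to zero. Attention is then uniform. Let $M_L$ write the neighborhood average of $r$ into an unused coordinate $r'$, which exists by Theorem 1(c). At a leaf $v$ attached to $v_i$,
$$
2r_v'-r_v=r_{v_i}.
$$
This readout has norm $\sqrt5\le R$, and its clipped value is $\sigma_i$. The budgets hold because the graph is a forest.

Let $U_i$ be the set of leaves attached to $v_i$. Its uniform mass is $\mu=(j-1)/n\ge1/(4t)$, so $s\mu\ge c$. Since $s\ge cn^{2(L-1)\omega_{L-1}}$, Lemma 7 completes the proof. ∎

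**Remark 4.** For budgets between $3n$ and a fixed multiple of $n$, the two bounds match up to $\sqrt{\log n}$ whenever they are nontrivial. For 1.5-entmax, the worst-case number of labels needed for a small constant excess risk is then $n^{1-1/L}$, up to a logarithm. The exponent approaches one as depth grows.

#### 4.2.3 Implications: The Distribution of Edges Controls Generalization

The following values come directly from Definition 2, for 1.5-entmax with budgets that do not bind.

| Graph | Order of the number of edges | Order of the hub index |
|---|---|---|
| Cycle | $n$ | $1$ |
| Power law, $\Delta_s\asymp\sqrt{n/s}$ | $n$ | $n^{L/(L+2)}$ |
| Star forest $G_L$ | $n$ | $n^{L/(L+1)}$ |
| All neighborhoods of size $\Delta\ge2$ | $n\Delta$ | $\min\{n,\Delta^L\}$ |

The first three graphs have comparable edge counts and polynomially different sample complexities. Conversely, by Theorem 3, graphs with the same degree sequence have the same worst-case sample complexity up to logarithms.

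The last row includes disjoint cliques of size $T$, which model sequences of length $T$. With enough cliques and a large enough feature dimension, the sample complexity of an entmax transformer scales as $T^{2(\alpha-1)L}$, up to logarithms. The known logarithmic length dependence of softmax therefore fails for every $\alpha\in(1,2]$.

### 4.3 Structure-Aware Regularization

Wang et al. (2026) use structural entropy as a surrogate for the edge count. Our bounds support a penalty built from the Rényi entropies $\log k_v^{(\ell)}$ of the attention rows. With $C$ as in Theorem 2, define
$$
\operatorname{pen}(\theta)=C\sqrt{\frac{\log^3n}m}\ \prod_{\ell=1}^L\Big(\sum_vk_v^{(\ell)}(\theta)\Big)^{\omega_L}.
$$
For $\alpha<2$ this penalty is continuous in $\theta$.

**Corollary 2.**

*(a) With probability at least $1-\delta$, every minimizer $\hat\theta$ of $\hat\epsilon(f_\theta)+\operatorname{pen}(\theta)$ over $\Theta$ satisfies*
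$$
\epsilon(f_{\hat\theta})\le\inf_{\theta\in\Theta}\{\epsilon(f_\theta)+2\operatorname{pen}(\theta)\}+\sqrt{2\log(n/\delta)/m}.
$$

*(b) If the scores at each node $v$ are divided by $|\mathcal N(v)|^{\alpha-1}$, then the expected uniform generalization gap over $\Theta$ is at most $C\sqrt{(\log^3n)/m}$ on every graph.*

*Proof.* For (a), the inequality $k_{[s]}^{(\ell)}\le s^{-1}\sum_vk_v^{(\ell)}$ gives $\sqrt{K(\theta)}\le\prod_\ell(\sum_vk_v^{(\ell)})^{\omega_L}$. Apply Theorem 2 to $\hat\theta$, use its minimality, and apply Theorem 2 to the competitor $\theta$.

For (b), we have $k_v^{(\ell)}\le|\mathcal N(v)|$, so the rescaling cancels the factor $k(a)^q$ in Lemma 3. Lemmas 5 and 6 then hold with every effective degree replaced by $1$. Repeat the proof of (5) with $t=0$ and $\Gamma=1$. ∎

## 5. Conclusion

We determined the statistical cost of a budget of learned effective edges for entmax graph transformers. On every graph, and up to logarithms, it is the smaller of the feature dimension and a hub index computed from the degrees and budgets. This gives the optimal exponent of the edge counts and shows that their concentration on hubs determines how much they cost.

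The results are worst-case over features, and treat width, depth and weight norms as fixed. They concern single-head layers without normalization. Under uniform sampling, we have shown sharpness only for budgets linear in $n$. The exact logarithmic factors, the regime of growing width, and the empirical value of the two regularizers remain open.
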